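# Support Vector Decisions and the Law of Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum utility support vector machine (MU-SVM) of Sun (2024) uses the cutoff function as a covariate and restricts the sign of its coefficient, so that a higher cutoff discourages action. This paper asks whether a higher cutoff still discourages action once the rule is refitted. It need not, and no method with the finite-sample guarantee of the MU-SVM can ensure that it does. At every sample size, and even under complete separation, every procedure that obeys this law of demand has worst-case regret bounded away from zero. As the margin shrinks, the bound approaches the regret of a rule that ignores the data. The paper then determines the cost of two remedies. Restricting cutoffs to a symmetric convex family works if and only if that family is itself learnable, although the cutoff is known. Dropping the cutoff covariate works for all cutoffs, but with margin $1/B$ the optimal dimension-free rate becomes $n^{-\Theta(1/B^2)}$ instead of $B/\sqrt n$. A vote within random districts attains this rate.

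Keywords: Law of demand, Maximum utility estimation, Minimax regret, Omniprediction, Support vector machine.

JEL Classification: C14, C44, C45, D81

## 1 Introduction

This paper studies how a learned binary decision responds to a change in payoffs. A decision-maker sees a covariate $x$ and must accept or reject before a binary outcome is realized. Acceptance is optimal when the probability $P(x)$ of the good outcome exceeds a cutoff $c(x)$ determined by her utility. She knows $c$ but not $P$. The maximum utility (MU) methods of Elliott and Lieli (2013) and Su (2021), and the MU-SVM of Sun (2024), use $c$ when fitting the rule. A change in payoffs therefore calls for a new fit.

**Loan Approval with a Funding Charge:** For a bank, $c(x)$ is the repayment probability at which a loan breaks even. Suppose a charge is levied on each approved loan, in an amount that depends on the loan's characteristics. The cutoff rises for every applicant, and the bank refits its rule on the same repayment records. One expects that no applicant who was rejected before the charge is approved after it.

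We call this requirement the *law of demand*. It holds for anyone who forms a belief from the data and then maximizes expected utility. The MU-SVM appears designed to respect it, since its score contains the term $-\kappa_c c(x)$ with $\kappa_c\ge0$. That restriction, however, holds the fitted coefficients fixed. We ask whether the law survives refitting and, if it does not, what it costs to impose.

The table summarizes the answers. Its entries are worst-case regrets in excess of the approximation error of the SVM. Here $B$ bounds the coefficient norm, $d$ is the number of covariates, and constant factors are omitted from the rates.

| Scores | Cutoffs | Attainable without the law | Optimal under the law |
|---|---|---|---|
| With cutoff covariate, norm $\le B$ | All | $B/\sqrt n$ | $1/4-O(B^{-1/2})$ for every $n$ |
| With cutoff covariate, any norm | $p$-dimensional family | $\sqrt{d/n}$ | $\sqrt{(d+p)/n}$, up to $\sqrt{\log n}$ |
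| Without cutoff covariate, norm $\le B$ | All | $B/\sqrt n$ | $n^{-\Theta(1/B^2)}$ for large $d$ |

The lower bounds cover every procedure that obeys the law. The procedure may randomize, may output any rule, and sees the entire cutoff function.

The closest earlier work concerns cutoffs that do not depend on $x$. Lee and Scott (2010) modify the cost-sensitive SVM so that its acceptance sets are nested as a scalar cost varies. Omniprediction (Gopalan et al. (2022)) produces one belief that serves many losses. Okoroafor et al. (2025) and Gibbs and Tibshirani (2025) show that this costs only logarithmic factors relative to learning for one loss, and Noarov and Roth (2026) study optimal deterministic versions. For constant cutoffs, therefore, the law of demand is essentially free. We show that covariate dependence changes this conclusion. Our lower bounds apply in particular to omnipredictors, and our voting procedure attains a guarantee that no belief-based procedure can. Sadi et al. (2026) prove a different monotonicity property, namely that the fit at a training point responds monotonically to that point's own weight. To our knowledge, the statistical cost of monotonicity in a covariate-dependent cutoff has not been studied.

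Two ideas from economics are related. Demand can slope upward when price signals quality (Stiglitz (1987)). Our first theorem shows that a uniform regret guarantee forces a procedure to read the cutoff as such a signal. Rules that ignore the data also arise in Stoye (2009), where the benchmark may depend arbitrarily on covariates. Here the benchmark is easy to learn, and the difficulty comes entirely from the law of demand.

Our results concern guarantees that are uniform over distributions and cutoffs. They do not rule out consistency at each fixed distribution, which a nearest neighbor belief delivers in finite dimensions (Stone (1977)).

Section 2 sets up the problem, and Section 3 constructs two procedures that obey the law. Section 4 states the theorems, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Basic Setting

### 2.1 The framework

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, where $1\le d\le\infty$ and $\mathbb R^\infty$ means $\ell^2$. The case $d=\infty$ accommodates bounded kernels through their feature maps. The sample $S=\{(X_i,Y_i)\}_{i=1}^n$ and the new case $(X,Y)$ are i.i.d. on $\mathcal X\times\{-1,1\}$. Write $Z=(Y+1)/2$ and $P(x)=E[Z\mid X=x]$. The letters $k$ and $K$ denote positive absolute constants whose values may change between occurrences.

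A *cutoff* is a measurable function $c:\mathcal X\to(0,1)$, and $\mathcal C_{\rm all}$ is the set of all cutoffs. A false rejection costs $\psi(1,x)=1-c(x)$, and a false acceptance costs $\psi(-1,x)=c(x)$. This is the model of Sun (2024) with total stake $b(x)=1$. Our upper bounds extend to any fixed $0<b\le1$ on multiplying each payoff by $b(X)$.

An action rule $a:\mathcal X\to[0,1]$ gives the probability of acceptance. Let $g=P-c$, with positive and negative parts $g_+$ and $g_-$. The regret of $a$ is

$$R_c(a)=E[g_+(1-a)+g_-a]=E[g_+]-E[(Z-c(X))a(X)].$$

The MU-SVM with equal margins uses the loss $\psi(Y,X)(1-Yf(X))_+$. Its conditional risk is $P(1-c)(1-f)_++(1-P)c(1+f)_+$, whose minimum over $f$ is $2q$ for $q=\min\{P(1-c),(1-P)c\}$. The excess hinge risk is therefore

$$H_c(f)=E\big[g_+(1-f)_++g_-(1+f)_++q\,(|f|-1)_+\big].\tag{1}$$

In particular, $R_c(1\{f>0\})\le H_c(f)$, as in Proposition 2 of Sun (2024). The scores available to the MU-SVM are

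$$\mathcal F_B(c)=\big\{\kappa_0+\langle\kappa_x,\cdot\rangle-\kappa_c\,c(\cdot):\ \kappa_0\in\mathbb R,\ \kappa_c\ge0,\ \|\kappa_x\|^2+\kappa_c^2\le B^2\big\}.$$

We write $\mathcal F_\infty(c)$ when the norm is unrestricted, and $\mathcal F_B^0$ for the subclass with $\kappa_c=0$.

A *procedure* $A$ assigns an acceptance probability $A(x;S,c)$, measurable in $(x,S)$ and averaged over any internal randomization. Its *shortfall* on a family $\mathcal C$ of cutoffs is

$$\Delta_n(A;\mathcal F,\mathcal C)=\sup\Big\{E\,R_c\big(A(\cdot;S,c)\big)-\inf_{f\in\mathcal F(c)}H_c(f)\Big\},\tag{2}$$

where the supremum is over all distributions of $(X,Y)$ and all $c\in\mathcal C$. We abbreviate the first term to $ER_c(A)$.

For $B\ge1$, the MU-SVM in norm-constrained form satisfies

$$\Delta_n(\text{MU-SVM};\mathcal F_B,\mathcal C_{\rm all})\le 8B/\sqrt n.\tag{3}$$

Indeed, $\|(x,-c(x))\|\le\sqrt2$, so the intercept can be restricted to $|\kappa_0|\le1+\sqrt2B$ at no cost. Symmetrization and contraction then bound the expected estimation error in hinge risk by $2(1+2\sqrt2B)/\sqrt n$. The same bound holds for $\mathcal F_B^0$. For $\mathcal F_\infty$, the MU estimator has shortfall at most $K\sqrt{d/n}$, since its rules have VC dimension at most $d+2$ for each $c$. None of these bounds depends on how complicated $c$ is.

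### 2.2 The Law of Demand

A charge $\tau(x)\ge0$ on acceptance, payable whatever the outcome, changes the cutoff from $c$ to $c+\tau$.

**Definition 1** *A procedure is monotone on $\mathcal C$, or obeys the law of demand on $\mathcal C$, if $A(x;S,\tilde c)\le A(x;S,c)$ for all $x$ and $S$ whenever $c,\tilde c\in\mathcal C$ and $\tilde c\ge c$ everywhere. We write $\Delta_n(\mathcal F,\mathcal C)$ for the infimum of (2) over such procedures.*

Three observations show that the MU-SVM is not monotone. Let $d=1$ and $S=\{(-1,1),(1,1),(0,-1)\}$, and compare

$$c(x)=0.4-0.2x^2\quad\text{with}\quad\tilde c(x)=0.6-0.2\sqrt{|x|}>c(x).$$

Under either cutoff, separation with unit margin requires $0.2\kappa_c\ge2+|\kappa_x|$. The maximum margin scores are thus $3-10c$ and $5-10\tilde c$. At $x=1/2$, the first equals $-0.5$ and the second equals $\sqrt2-1$. The charge turns a rejection into an acceptance, although both fits satisfy the sign restriction.

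## 3 Monotone Decision Making

### 3.1 Acting on a Random Belief

The first procedure forms a belief without looking at the decision-maker's actual cutoff. It adapts the two-player method of omniprediction (Okoroafor et al. (2025); Gibbs and Tibshirani (2025)) to covariate-dependent cutoffs.

Let $\mathcal G$ be a finite set of pairs $(c_0,h)$, each consisting of a cutoff and an action rule. Fix $w\in(0,1]$, and let $\sigma$ be the distribution function of the uniform law on $[-w,w]$. Start from uniform weights $\pi_1$ on $\mathcal G$. For $i=1,\dots,m$, let $t_i(x)$ be the smallest $t\in[-1,2]$ such that

$$\sum_{\mathcal G}\pi_i(c_0,h)\,\sigma(t-c_0(x))=\sum_{\mathcal G}\pi_i(c_0,h)\,h(x).\tag{4}$$

A solution exists because the left side rises continuously from 0 to 1. Then set

$$r_i(c_0,h)=(Z_i-c_0(X_i))\big[h(X_i)-\sigma(t_i(X_i)-c_0(X_i))\big]$$

and $\pi_{i+1}\propto\pi_i\exp\big(r_i\sqrt{2\log|\mathcal G|/m}\big)$. The procedure is

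$$A(x;S,c)=\frac1m\sum_{i=1}^m\sigma(t_i(x)-c(x)).\tag{5}$$

It draws one of the beliefs $t_i$, adds uniform noise, and accepts if the result exceeds $c(x)$. It is therefore monotone on $\mathcal C_{\rm all}$.

**Lemma 2** *For every distribution, every cutoff $c$, and every $(c_0,h)\in\mathcal G$, procedure (5) satisfies*

$$ER_c(A)\le R_c(h)+w+\sqrt{\frac{2\log|\mathcal G|}{m}}+\frac2w\,E|c(X)-c_0(X)|.$$

### 3.2 Voting in Random Districts

Sun (2024) interprets the MU-SVM as a vote. Its voting weights are reoptimized when the cutoff changes. Our second procedure fixes who votes on each case before seeing any payoffs.

Lift $x$ to the unit vector $\bar x=(\sqrt{1-\|x\|^2},x)$. Draw $M\ge2$ independent standard Gaussian vectors $G_1,\dots,G_M$, and assign $x$ to the district

$$J(x)=\arg\max_{j\le M}\langle G_j,\bar x\rangle,$$

breaking ties by the smallest index. When $d=\infty$, the inner product is a series that converges almost surely for each $x$, and we set it to zero otherwise. Accept $x$ if and only if

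$$\sum_{i:\,J(X_i)=J(x)}Y_i\,\psi(Y_i,X_i)>0.\tag{6}$$

Since $Y_i\psi(Y_i,X_i)=Z_i-c(X_i)$, a charge can only lower each vote. The procedure is thus monotone on $\mathcal C_{\rm all}$ for every draw of the districts.

The partition is the Gaussian rounding scheme of Frieze and Jerrum (1997). The idea that a short random code retains inner products approximately appears in Kremer et al. (1999). What we need is a comparison with $H_c(f)$ that has leading constant one.

**Lemma 3** *Let $\mu_M$ be the expected maximum of $M$ independent standard normal variables. For every distribution, every cutoff $c$, and every $f\in\mathcal F_B^0$, procedure (6) satisfies*

$$ER_c(A)\le H_c(f)+\exp\Big(4-\frac{\mu_M^2}{2B^2}\Big)+\sqrt{\frac Mn}.$$

## 4 Theoretical Results

### 4.1 An Impossibility Theorem

**Theorem 4** *Let $d\ge1$ and $n\ge1$.*

*(i) If $B>4$, then*

$$\max\Big\{\frac18,\ \frac14-\frac1{\sqrt{2B}}\Big\}\le\Delta_n(\mathcal F_B,\mathcal C_{\rm all})\le\frac14.$$

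*The upper bound is achieved by $A(x;S,c)=1-c(x)$. The lower bound holds even if (2) is restricted to infinitely differentiable cutoffs and to distributions under which $Yf(X)=1$ almost surely for some $f\in\mathcal F_B(c)$.*

*(ii) Let $B\ge8$ and $0<\epsilon<1/36$. Suppose a procedure, not assumed monotone, has $\Delta_n(A;\mathcal F_B,\mathcal C_{\rm all})\le\epsilon$. Then there are a distribution and cutoffs with $\tilde c>c$ everywhere such that*

$$E\,A(X;S,\tilde c)-E\,A(X;S,c)\ge1-6\sqrt\epsilon.$$

By part (i), a monotone procedure gains almost nothing from data in the worst case when $B$ is large. On the same problems, (3) gives the MU-SVM regret at most $8B/\sqrt n$.

Part (ii) shows that it would not help to impose the law only on average. For any accurate procedure, some strictly positive charge moves the acceptance rate from nearly zero to nearly one. The mechanism is pooling. In the construction, most applicants are close to breaking even. Before the charge they share a cutoff with a few bad risks, and after it they share a cutoff with a few good risks. An accurate procedure must reject the first pool and accept the second.

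### 4.2 Restricting the Cutoffs

One remedy is to require accuracy and monotonicity only on a smaller family $\mathcal C$.

**Assumption 1** *(i) $\mathcal C$ is convex, contains every constant cutoff, and contains $1-c$ whenever it contains $c$; (ii) every member of $\mathcal C$ is a pointwise limit of a sequence from one fixed countable subfamily.*

Part (ii) serves only to ensure measurability. Examples include the cutoffs in a finite-dimensional space containing the constants, and the cutoffs with a given Lipschitz bound.

Let ${\rm fat}_{\mathcal C}(\gamma)$ denote the fat-shattering dimension. It is the supremum of the integers $N$ for which there are points $x_1,\dots,x_N$ and levels $s_1,\dots,s_N$ with the following property: for each $\xi\in\{-1,1\}^N$, some $c_\xi\in\mathcal C$ has $\xi_j(c_\xi(x_j)-s_j)\ge\gamma$ for all $j$. Its finiteness at every scale characterizes distribution-free uniform convergence and learnability (Alon et al. (1997)).

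**Theorem 5** *Let Assumption 1 hold.*

*(i) If ${\rm fat}_{\mathcal C}(4/B)\ge N$ for an integer $N\geq1$, then $\Delta_n(\mathcal F_B,\mathcal C)\ge(1-n/N)/16$.*

*(ii) $\Delta_n(\mathcal F_B,\mathcal C)\to0$ for every finite $B$ if and only if ${\rm fat}_{\mathcal C}(\gamma)<\infty$ for every $\gamma>0$.*

*(iii) Let $d<\infty$, let $n\ge2$, and let $p\le\infty$ be the dimension of the linear span of $\mathcal C$. Then*

$$\frac1{136}\min\Big\{1,\sqrt{\frac{d+p}n}\Big\}\le\Delta_n(\mathcal F_\infty,\mathcal C)\le K\sqrt{\frac{(d+p)\log n}n}.$$

The MU estimator treats the known cutoff as one covariate. A monotone procedure pays for all $p$ of its parameters, as though they had to be estimated.

Smoothness offers limited relief. For the family of 1-Lipschitz cutoffs, any $2\gamma$-separated set is shattered at scale $\gamma<1/2$. Hence, for $B>8$, a shortfall below $1/32$ requires $n>(B/8)^d/2$. The MU-SVM reaches that accuracy with $O(B^2)$ observations in every dimension.

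### 4.3 Removing the Cutoff Covariate

The other remedy allows all cutoffs and keeps the utility weights, but sets $\kappa_c=0$ in the benchmark.

**Theorem 6** *Let $B\ge3$ and $n\ge1$.*

*(i) For every $d$, the district vote with $M=1+\lceil n^{B^2/(B^2+2)}\rceil$ gives*

$$\Delta_n(\mathcal F_B^0,\mathcal C_{\rm all})\le K\,n^{-0.9/(B^2+2)}.$$

*(ii) If $d\ge B^2+7\log(2n)+3$, then*

$$\Delta_n(\mathcal F_B^0,\mathcal C_{\rm all})\ge k\,n^{-15/(B^2-5)}.$$

*(iii) For every $d$, if $A(x;S,c)$ depends on $c$ only through $c(x)$, then $\Delta_n(A;\mathcal F_B^0,\mathcal C_{\rm all})\ge1/8$.*

Part (i) identifies the cutoff covariate as the source of the impossibility in Theorem 4. Part (ii) shows that the law of demand remains expensive without it. When $d=\infty$ and $\epsilon$ is below an absolute constant, the sample size needed for shortfall $\epsilon$ is

$$(1/\epsilon)^{\Theta(B^2)},$$

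compared with at most $64B^2/\epsilon^2$ without the law. By part (iii), acting on a belief that does not depend on the cutoff achieves no uniform rate at all.

The distributions used for part (ii) have cutoffs close to 0 or 1, and the decision-maker is indifferent at many points. The same proof with $\eta=1/4$ keeps all cutoffs in $[1/4,3/4]$. It then gives a lower bound of the same order on regret itself, over problems in which a linear rule is exactly optimal.

## 5 Conclusion

A sign restriction on the cutoff covariate controls the response of a fitted rule, but it does not control the response of the fitting procedure. No procedure can both obey the law of demand and match the MU-SVM uniformly over cutoffs. Restricting the cutoffs restores uniform consistency at a cost governed by the complexity of the family. Dropping the cutoff covariate restores it at a sample cost exponential in the inverse squared margin.

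Two quantitative gaps remain: the factor $\sqrt{\log n}$ in Theorem 5(iii), and the constant in the exponent in Theorem 6. Our bounds are worst-case statements, and how often reversals occur in applications is an empirical question.

## 6 Appendix of Proofs

We use the following standard results.

**(F1)** For any vectors $r_1,\dots,r_m\in[-1,1]^{\mathcal G}$, the exponential weights of Section 3.1 satisfy $\max_{\mathcal G}\sum_ir_i\le\sum_i\langle\pi_i,r_i\rangle+\sqrt{2m\log|\mathcal G|}$ (Cesa-Bianchi and Lugosi (2006), Theorem 2.2).

**(F2)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by at least $u>0$ with probability at most $e^{-u^2/(2L^2)}$ (Boucheron et al. (2013), Theorem 5.6).

**(F3)** A real random variable with a log-concave density lies on each side of its mean with probability at most $1-1/e$ (Lovász and Vempala (2007), Lemma 5.4).

**(F4)** For a class bounded by one and any probability measure $\nu$, the $L^2(\nu)$ covering number at radius $\eta\in(0,1)$ is at most $(2/\eta)^{K\,{\rm fat}(k\eta)}$ (Mendelson and Vershynin (2003), Theorem 1).

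**(F5)** The sets $\{u>0\}$, with $u$ in a $D$-dimensional vector space, have VC dimension at most $D$. A class of VC dimension at most $D$ induces at most $(n+1)^D$ patterns on $n$ points. Its expected uniform deviation between empirical and true probabilities is at most $K\sqrt{D/n}$ (Devroye and Lugosi (2001), Chapters 3 and 4).

**Proof of Lemma 2.** Suppress the argument $X_i$, and write $Z_i-c_0=(Z_i-t_i)+(t_i-c_0)$. By (4), the first part contributes nothing to $\langle\pi_i,r_i\rangle$. Hence

$$\langle\pi_i,r_i\rangle=\sum_{\mathcal G}\pi_i(c_0,h)\,(t_i-c_0)\big[h-\sigma(t_i-c_0)\big]\le w,$$

because $u[h-\sigma(u)]$ is nonpositive for $|u|\ge w$ and at most $w$ otherwise.

The function $t_i$ depends only on the first $i-1$ observations. Taking expectations in (F1) therefore gives

$$E\big[(Z-c_0(X))\big(h(X)-A(X;S,c_0)\big)\big]\le w+\sqrt{2\log|\mathcal G|/m}.$$

Since $\sigma$ is $1/(2w)$-Lipschitz, replacing $c_0$ by $c$ changes the left side by at most $(1+1/(2w))E|c-c_0|\le(2/w)E|c-c_0|$. After the replacement, the left side equals $ER_c(A)-R_c(h)$. ■

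**Proof of Lemma 3.** Put $\lambda=\mu_M^2/(2B^2)$. Regret is at most one, so we may assume $\lambda\ge4$.

*Step I: Estimation.* Condition on the districts. Let $s_j=E[(Z-c(X))1\{J(X)=j\}]$, and let $\hat s_j$ be its sample analogue. Relative to the best action for district $j$, the vote loses at most $|\hat s_j-s_j|$. Its expected regret thus exceeds that of any rule that is constant on districts by at most

$$\sum_{j=1}^ME|\hat s_j-s_j|\le\sum_{j=1}^M\sqrt{\Pr(J(X)=j)/n}\le\sqrt{M/n}.$$

*Step II: Approximation.* Let $f=\kappa_0+\langle\kappa,\cdot\rangle$ and $\bar\kappa=(0,\kappa)$. The function

$$\tilde f(x)=\kappa_0+\langle\bar\kappa,G_{J(x)}\rangle/\mu_M$$

is constant on districts. Fix $x$, and write $\bar\kappa=\langle\kappa,x\rangle\bar x+\kappa_\perp$ with $\kappa_\perp$ orthogonal to $\bar x$. The variables $\langle\kappa_\perp,G_j\rangle$ are independent of the variables $\langle\bar x,G_j\rangle$, which determine $J(x)$. Therefore $D=\tilde f(x)-f(x)$ has the law of

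$$\big[\langle\kappa,x\rangle(T-\mu_M)+\|\kappa_\perp\|\,V\big]/\mu_M,$$

where $T$ is the maximum of $M$ independent standard normals and $V$ is a further independent standard normal.

This is a centered $(B/\mu_M)$-Lipschitz function of $M+1$ standard normals. By (F2), $\Pr(\pm D\ge u)\le e^{-\lambda u^2}$ for $u>0$. The density $M\phi\Phi^{M-1}$ of $T$ is log-concave, so $D$ either vanishes or has a log-concave density. We claim that

$$\Pr(\pm D\ge u)\le(1-u)_++e^{-\lambda}\quad\text{for all }u\in\mathbb R.\tag{7}$$

The claim is trivial for $u\le0$. It follows from (F3) for $0<u\le1/e$, and from the tail bound for $u\ge1$. On $[1/e,1]$, the function $e^{-\lambda u^2}$ is convex because $(2\lambda)^{-1/2}<1/e$. It is at most $1-u+e^{-\lambda}$ at both endpoints, since $e^{-4/e^2}<1-1/e$. This proves (7).

Applying (7) at $u=f(x)$ and $u=-f(x)$, and then using (1), we obtain

$$E\,R_c(1\{\tilde f>0\})\le E[g_+(1-f)_++g_-(1+f)_+]+e^{-\lambda}\le H_c(f)+e^{-\lambda}.$$

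Combining the two steps proves the lemma. ■

The lower bounds use a variant of the method of Assouad (1983). In our constructions, the cutoff may reveal the unknown parameter completely. Monotonicity prevents the procedure from exploiting it.

Fix distinct points $x_1,\dots,x_N$ and $\beta\in(0,1/2]$. For $\xi\in\{-1,1\}^N$, let $E_\xi$ refer to the distribution under which $X$ is uniform on these points and $P_\xi(x_j)=1/2+\beta\xi_j$. Let $\xi^j$ be $\xi$ with coordinate $j$ reversed.

**Lemma 7** *The following statements hold with $\omega=1-n/N$. If $\beta\le1/4$, they also hold with $\omega=1-3\beta\sqrt{n/N}$.*

*(i) If $A(x_j;S,c^+)\le A(x_j;S,c^-)$ for every $S$, then*

$$E_\xi[1-A(x_j;S,c^+)]+E_{\xi^j}[A(x_j;S,c^-)]\ge\omega.$$

*(ii) Let $A$ be monotone on $\mathcal C$. Suppose that $c_\xi^\pm\in\mathcal C$ satisfy $c^-_{\xi^j}\le c^+_\xi$ and $\xi_j(P_\xi-c_\xi^\pm)(x_j)\ge s>0$ for all $\xi$ and $j$. Then $E_\xi R_c(A)\ge s\omega/4$ for some $\xi$ and some $c\in\{c_\xi^+,c_\xi^-\}$.*

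**Proof of Lemma 7.** Part (i). The sum is at least one minus the total variation distance between the two laws of $S$. The samples can be coupled to agree unless $x_j$ is drawn, so the distance is at most $n/N$. If $\beta\le1/4$, the Kullback–Leibler divergence is

$$\frac nN\,2\beta\log\frac{1+2\beta}{1-2\beta}\le\frac{16\beta^2n}N,$$

and Pinsker's inequality bounds the distance by $3\beta\sqrt{n/N}$.

Part (ii). Average the expected regret over $\xi$ and the two signs. Keep only false rejections under $c^+$ and false acceptances under $c^-$. The average is at least

$$\frac s{2N2^N}\sum_{j=1}^N\sum_{\xi:\,\xi_j=1}\Big\{E_\xi[1-A(x_j;S,c_\xi^+)]+E_{\xi^j}[A(x_j;S,c_{\xi^j}^-)]\Big\}\ge\frac{s\omega}4.\quad■$$

**Proof of Theorem 4.** Choose distinct points $x_1,\dots,x_N$ and smooth functions $\varphi_j:\mathcal X\to[0,1]$ with disjoint supports and $\varphi_j(x_j)=1$.

Part (i). The rule $a=1-c$ has conditional regret $g_+c+g_-(1-c)\le c(1-c)\le1/4$. This proves the upper bound.

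For the lower bound, let $A$ be monotone. Take $\beta=1/2$, $\delta=1/B$, and an integer $L$ with $2\le L<B/2$. For $\ell=1,\dots,L$, define

$$\theta_\ell=\tfrac12+(2\ell-L-1)\delta,\qquad c_{\ell,\xi}=\theta_\ell-\delta\sum_j\xi_j\varphi_j.$$

These are cutoffs because $L\delta<1/2$. The score $f=B(\theta_\ell-c_{\ell,\xi})$ belongs to $\mathcal F_B(c_{\ell,\xi})$ and equals $\xi_j$ at $x_j$. Thus $Yf(X)=1$ almost surely under $E_\xi$, and the excess hinge risk of $f$ is zero.

Let $u_\ell$ be the average of $E_\xi A(x_j;S,c_{\ell,\xi})$ over pairs $(j,\xi)$ with $\xi_j=1$. Let $v_\ell$ be the corresponding average over pairs with $\xi_j=-1$. For $\ell\ge2$,

$$c_{\ell,\xi}-c_{\ell-1,\xi^j}=2\delta(1-\xi_j\varphi_j)\ge0,$$

so Lemma 7(i) gives $1-u_\ell+v_{\ell-1}\ge1-n/N$. The expected regret, averaged over $\ell$ and $\xi$, is

$$\frac1{2L}\sum_{\ell=1}^L\big[(1-\theta_\ell+\delta)(1-u_\ell)+(\theta_\ell+\delta)v_\ell\big].$$

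Both weights are at least $1/2-(L-2)\delta$. Pairing $1-u_\ell$ with $v_{\ell-1}$ and letting $N\to\infty$, we find that the shortfall is at least

$$\frac14\Big(1-\frac{2(L-2)}B\Big)\Big(1-\frac1L\Big).$$

The choice $L=2$ gives $1/8$. The choice $L=\lceil\sqrt{B/2}\,\rceil$ is admissible for $B>4$ and gives at least $\frac14(1-2\sqrt{2/B})=\frac14-\frac1{\sqrt{2B}}$.

Part (ii). Let $s=\sqrt{2\epsilon}$ and $\zeta\in(0,1/4)$. Let $X$ be uniform on the $N$ points. Draw the values $P(x_j)$ independently from $\{0,1/2,1\}$ with probabilities $s$, $1-2s$, and $s$. Define

$$\tilde c=\tfrac12+\zeta+\tfrac14\sum_{j:\,P(x_j)=0}\varphi_j,\qquad c=\tfrac12-\zeta-\tfrac14\sum_{j:\,P(x_j)=1}\varphi_j.$$

On the support, the score $f=1-8(\tilde c-1/2-\zeta)\in\mathcal F_B(\tilde c)$ equals $-1$ where $P=0$ and $1$ elsewhere. By (1), $H_{\tilde c}(f)\le2\zeta$. The expected regret under $\tilde c$ is therefore at most $\epsilon+2\zeta$ for every draw of $P$.

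Now average over that draw as well. Let $\mathcal E$ be the event that $X$ is not among the sample covariates and $P(X)\ne0$. Put $\varrho=E[1-A(X;S,\tilde c)\mid\mathcal E]$ and $\omega=(1-1/N)^n$. Given $\mathcal E$, the value $P(X)$ is independent of $(X,S,\tilde c)$. Counting only regret at unsampled points with $P=1$ gives

$$\omega s\,(1/2-\zeta)\,\varrho\le\epsilon+2\zeta.$$

Consequently, as $N\to\infty$ and $\zeta\to0$,

$$EA(X;S,\tilde c)\ge\omega(1-s)(1-\varrho)\ge1-2\sqrt{2\epsilon}-o(1).$$

Exchanging the two outcomes and the two actions gives $EA(X;S,c)\le2\sqrt{2\epsilon}+o(1)$. Since $4\sqrt2<6$, the averaged difference eventually exceeds $1-6\sqrt\epsilon$. Some draw of $P$ attains at least this average. ■

**Proof of Theorem 5.** Part (i). Put $\gamma=4/B$, and take $N$ shattered points with shattering functions $c_\xi$. Let $u_\xi=(c_\xi-c_{-\xi})/2$. Then $|u_\xi|<1/2$ and $\xi_ju_\xi(x_j)\ge\gamma$, and Assumption 1 gives $1/2-u_\xi\in\mathcal C$. Hence

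$$c_\xi^\pm=\tfrac14\big(\tfrac12-u_\xi\big)+\tfrac34\big(\tfrac12\pm\tfrac16\big)=\tfrac12\pm\tfrac18-\tfrac14u_\xi$$

belongs to $\mathcal C$. Every $c_\xi^-$ takes values in $(1/4,1/2)$, and every $c_\xi^+$ takes values in $(1/2,3/4)$.

Take $\beta=1/2$. The score $B(\frac12\pm\frac18-c_\xi^\pm)=u_\xi/\gamma$ lies in $\mathcal F_B(c_\xi^\pm)$ and has zero hinge risk. Lemma 7(ii) with $s=1/4$ gives the result.

Part (ii). Necessity follows from part (i). For sufficiency, fix $B$ and consider the pairs $(c,f)$ with $c\in\mathcal C$, $f\in\mathcal F_B(c)$, and $|\kappa_0|\le1+\sqrt2B$. The restriction on $\kappa_0$ does not change the infimum in (2). For a probability measure $\nu$, give these pairs the distance $\int(|c-c_0|+|f-f_0|)\,d\nu$.

Linear functions with coefficient norm at most one have fat-shattering dimension at most $\gamma^{-2}$ at scale $\gamma$. Apply (F4) to them and to $\mathcal C$, and discretize $\kappa_0$ and $\kappa_c$. It follows that the pairs admit an $\eta$-net, consisting of such pairs, of size at most some $N(\eta)<\infty$ that does not depend on $\nu$.

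Choose such a net for the empirical measure of the first $\lceil n/2\rceil$ covariates. Fix $(c,f)$, and let $(c_0,f_0)$ be its nearest member. As $(c_1,f_1)$ ranges over all pairs, the functions $|c-c_1|+|f-f_1|$ form a uniformly bounded class with $L^1$ covering numbers at most $N(\eta)$. Symmetrization and the maximal inequality for a finite class give

$$E\big[|c-c_0|(X)+|f-f_0|(X)\big]\le3\eta+K(1+B)\sqrt{\log N(\eta)/n}.$$

Run (5) on the remaining observations, with $\mathcal G$ consisting of the pairs $(c_0,1\{f_0>0\})$ from the net. Given the first half of the sample,

$$R_c(1\{f_0>0\})\le H_c(f_0)\le H_c(f)+E|f-f_0|.$$

Lemma 2 now yields $\limsup_n\Delta_n(\mathcal F_B,\mathcal C)\le w+6\eta/w$. Let $\eta\to0$ and then $w\to0$.

Part (iii). *Step I: The lower bound.* Let $N\le p$ be finite. There are points $x_1,\dots,x_N$ and functions $\varphi_j$ in the span of $\mathcal C$ with $\varphi_j(x_l)=1\{j=l\}$. Put $L=\max_j\|\varphi_j\|_\infty$ and $\beta=\frac16\min\{1,\sqrt{N/n}\}$, and define

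$$c_\xi^\pm=\tfrac12\pm L\delta-\delta\sum_j\xi_j\varphi_j.$$

The set $\mathcal C-1/2$ is convex and symmetric, and has the same span as $\mathcal C$. It therefore contains all sufficiently small multiples of each element of that span. Choose $\delta>0$ so small that all $c_\xi^\pm$ belong to $\mathcal C$ and $L\delta\le\beta/2$. Then

$$c_\xi^+-c_{\xi^j}^-=2\delta(L-\xi_j\varphi_j)\ge0,\qquad\xi_j(P_\xi-c_\xi^\pm)(x_j)\ge\beta/2.$$

The score $(\frac12\pm L\delta-c_\xi^\pm)/\delta$ equals $\xi_j$ at $x_j$, so its excess hinge risk is zero by (1). Lemma 7(ii), with $s=\beta/2$ and $\omega\ge1/2$, gives shortfall at least $\frac1{96}\min\{1,\sqrt{N/n}\}$.

The same bound holds for $N=d$. Take the coordinate vectors as the points, $c_\xi^\pm\equiv1/2$, and $f=\langle\xi,\cdot\rangle$. The claim follows because $\max\{d,p\}\ge(d+p)/2$ and $96\sqrt2<136$.

*Step II: The upper bound.* Assume $p<\infty$, and put $D=d+p$. Let $\mathcal H$ consist of the rules $1\{\langle\kappa,x\rangle+u(x)>0\}$ with $u$ in the span of $\mathcal C$. It contains $1\{f>0\}$ for every $f\in\mathcal F_\infty(c)$ and $c\in\mathcal C$.

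Select one member of $\mathcal H$ for each pattern on the first $\lceil n/2\rceil$ covariates. By (F5), the resulting set $\mathcal H_0$ has at most $(n+1)^D$ members. Fix $h\in\mathcal H$, with representative $h_0$. The sets $\{h\ne h_1\}$, for $h_1\in\mathcal H$, have VC dimension at most $D$. Hence $E|h(X)-h_0(X)|\le K\sqrt{D/n}$.

By a volume comparison, $\mathcal C$ has a $1/n$-net $\mathcal C_0$ in the supremum norm with at most $(1+2n)^p$ members. Apply Lemma 2 to the remaining observations, with $\mathcal G=\mathcal C_0\times\mathcal H_0$ and $w=n^{-1/2}$. This gives

$$ER_c(A)\le R_c(h)+K\sqrt{D\log n/n}.$$

Take $h=1\{f>0\}$ and use $R_c(h)\le H_c(f)$. ■

**Proof of Theorem 6.** Part (i). Since $\mu_M^2/\log M\to2$, we have $\mu_M^2\ge1.8\log M-K$ for all $M\ge2$. Lemma 3 bounds the shortfall by $KM^{-0.9/B^2}+\sqrt{M/n}$. The stated $M$ lies between $n^{B^2/(B^2+2)}$ and three times that number, which gives the result.

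Part (ii). *Step I: The support.* Let $d_0=\lceil B^2+7\log(2n)\rceil+2\le d$. Choose a maximal set of unit vectors $x_1,\dots,x_N$ in $\mathbb R^{d_0}$ with pairwise inner products at most $1/2$. The caps $\{x:\langle x,x_j\rangle>1/2\}$ cover the unit sphere.

The cone joining such a cap to the origin lies in the ball with center $x_j/2$ and radius $\sqrt3/2$. Each cap therefore has normalized measure at most $(3/4)^{d_0/2}$. It follows that $N\ge(4/3)^{d_0/2}\ge2n$.

*Step II: The cutoffs.* For $z\in\{0,1\}$, define

$$\chi(t,z)=\begin{cases}(1+z)/2,&t\le-1,\\ z,&|t|<1,\\ z/2,&t\ge1.\end{cases}$$

This function is nonincreasing in $t$. Fix $\eta\in(0,1/2)$, and take $\beta=1/2-\eta$. With $z_j=(1+\xi_j)/2$, we have $P_\xi(x_j)=\eta+(1-2\eta)z_j$. For an affine function $f$, set

$$c_{f,\xi}(x_j)=\eta+(1-2\eta)\chi(f(x_j),z_j),$$

and set $c_{f,\xi}=1/2$ off the support.

On the support, $g=P_\xi-c_{f,\xi}$ is nonnegative where $f\ge1$, nonpositive where $f\le-1$, and zero elsewhere. Also $q\le\eta$. By (1),

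$$H_{c_{f,\xi}}(f)\le\eta\sup_{\mathcal X}|f|.\tag{8}$$

If $\xi_jf(x_j)\ge1$, then $c_{f,\xi}(x_j)=1/2$, and the wrong action at $x_j$ has conditional regret $\beta$.

*Step III: A reflection.* A reflection through the test point is also used by Blum et al. (2021), in a lower bound for data poisoning. Here it produces ordered cutoffs.

Let $\tau=\sqrt{15/14}$. For $\kappa\in\mathbb R^{d_0}$ with $\|\kappa\|=B$, put $f_\kappa=\langle\kappa,\cdot\rangle-\tau$. Call $j$ *active* for $\kappa$ if

$$\tau+1\le\langle\kappa,x_j\rangle\le2\tau.$$

Define $\kappa^j=2\langle\kappa,x_j\rangle x_j-\kappa$. The map $\kappa\mapsto\kappa^j$ is an orthogonal involution that preserves $\langle\kappa,x_j\rangle$.

If $j$ is active, then $f_\kappa(x_j)\ge1$ and $-f_{\kappa^j}(x_j)\le-1$. At every other support point the two scores are ordered the opposite way, because

$$f_\kappa(x_l)+f_{\kappa^j}(x_l)=2\langle\kappa,x_j\rangle\langle x_j,x_l\rangle-2\tau\le0\qquad(l\ne j).$$

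Thus, if $j$ is active and $\xi_j=1$,

$$c_{-f_{\kappa^j},\,\xi^j}\le c_{f_\kappa,\,\xi}\quad\text{everywhere}.\tag{9}$$

At $x_l$ with $l\ne j$, this follows from the monotonicity of $\chi$. At $x_j$ and off the support, both sides equal $1/2$.

*Step IV: Averaging.* Let $A$ be monotone. Draw $\kappa$ uniformly from the sphere of radius $B$, draw $\xi$ uniformly, and let $f=\pm f_\kappa$ with equal probabilities, all independently. Let $\Pi$ be the probability that a given $j$ is active.

Count only regret at active points with $\xi_jf(x_j)\ge1$. In the terms with $f=-f_\kappa$, make the measure-preserving substitution $(\kappa,\xi)\mapsto(\kappa^j,\xi^j)$. The average expected regret is then at least

$$\frac\beta{2N}\sum_{j=1}^NE_{\kappa,\xi}\Big[1\{j\text{ active},\ \xi_j=1\}\Big(E_\xi[1-A(x_j;S,c_{f_\kappa,\xi})]+E_{\xi^j}[A(x_j;S,c_{-f_{\kappa^j},\xi^j})]\Big)\Big].$$

By (9) and Lemma 7(i), this is at least $\beta\Pi(1-n/N)/4\ge\beta\Pi/8$. Subtracting (8) and letting $\eta\to0$ shows that the shortfall is at least $\Pi/16$.

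It remains to bound $\Pi$. A coordinate of a uniform unit vector in $\mathbb R^{d_0}$ has density

$$\frac{\Gamma(d_0/2)}{\sqrt\pi\,\Gamma((d_0-1)/2)}(1-u^2)^{(d_0-3)/2}.$$

By log-convexity of $\Gamma$, the leading factor is at least $\sqrt{(d_0-2)/(2\pi)}\ge B/\sqrt{2\pi}$. Use $\log(1-y)\ge-y/(1-y)$, together with $4\tau^2=30/7<5$ and $d_0-3\le B^2+7\log(2n)$. We obtain

$$\Pi\ge\frac{\tau-1}{\sqrt{2\pi}}\Big(1-\frac{4\tau^2}{B^2}\Big)^{(d_0-3)/2}\ge\frac{\tau-1}{\sqrt{2\pi}}\exp\Big(-\frac{15B^2}{7(B^2-5)}\Big)(2n)^{-15/(B^2-5)}.$$

For $B\ge3$, this is at least $k\,n^{-15/(B^2-5)}$.

Part (iii). Use Step II with any $N$ distinct points and with the constant scores $f\equiv1$ and $f\equiv-1$. If $\xi_j=1$, then $c_{1,\xi}(x_j)=c_{-1,\xi^j}(x_j)=1/2$. The procedure therefore takes the same action at $x_j$ under these two cutoffs, and Lemma 7(i) applies. The averaging in Step IV, now counting every $j$, gives expected regret at least $\beta(1-n/N)/4$. Subtract (8), and let $N\to\infty$ and $\eta\to0$. ■
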